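# Switches versus stops in the Tool Loading Problem: a sharp trade-off, NP-hardness and an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Tool Loading Problem (TLP), $n$ jobs are processed in a given order on a machine whose magazine holds $C$ of the $m$ tools, one per slot. The minimum number $s^*$ of tool switches can be found in $O(Cn)$ time. So can the minimum number $q^*$ of stops, that is, of transitions between jobs at which the magazine changes. We ask how close a single loading plan can come to both minima. For every integer $k\ge1$ we construct, in $O(Cn)$ time, a plan with at most $kq^*$ stops and at most $(1+1/k)s^*$ switches. The factor $1+1/k$ is best possible for every $k$. When $C$ is part of the input, deciding whether one plan attains both minima is NP-complete. Hence minimizing any positive combination of switches and stops is NP-hard, although the job order is fixed. We give an efficient polynomial-time approximation scheme for every such combination.

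## 1 Introduction

Cherniavskii and Goldengorin [4] motivate the TLP by a conveyor that packs advertising brochures for a list of postal codes. If the next code needs a brochure that is not in the magazine, the conveyor must be halted, and the operator wants to lose as little time as possible. The TLP measures the lost time by the number of brochures exchanged. But halting and restarting the line also takes time, whether one brochure is exchanged or twenty. If a switch takes time $\alpha$ and a stop takes time $\beta$, then the downtime is
$$\alpha\cdot\mathit{switches}+\beta\cdot\mathit{stops}.$$

Each term alone is easy to minimize. Switches are minimized by the Keep Tool Needed Soonest (KTNS) rule of Tang and Denardo [17], which goes back to Belady [2]. They are also minimized, in $O(Cn)$ time, by the Greedy Pipe Construction Algorithm (GPCA) followed by the filling procedure ToFullMag [4, 14]. Here a *pipe* keeps a tool in the magazine between two consecutive uses. Stops are minimized by greedily grouping consecutive jobs that fit in the magazine together.

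The two goals conflict. A pipe saves a switch, but it occupies a slot that could have been used to load another tool early and save a stop.

**Example 1.** Let $C=2$, and let six jobs need the tool sets $\{1\},\{2\},\{3\},\{4\},\{5\},\{1\}$.

| plan | $M_1$ | $M_2$ | $M_3$ | $M_4$ | $M_5$ | $M_6$ | switches | stops |
|---|---|---|---|---|---|---|---|---|
| GPCA and ToFullMag | 1,2 | 1,2 | 1,3 | 1,4 | 1,5 | 1,5 | 3 | 3 |
| greedy grouping | 1,2 | 1,2 | 3,4 | 3,4 | 1,5 | 1,5 | 4 | 2 |

A plan with three switches loads no tool twice. It therefore contains the pipe of tool 1, and its other slot changes three times. So no plan is optimal in both respects.

This paper determines how severe the conflict can be and how hard it is to resolve.

The two criteria are due to Tang and Denardo [17, 18]. Salonen et al. [16] and Furrer and Mütze [8] combine them in heuristic and branch-and-bound methods that also choose the job order. In that setting, minimizing switches alone is already NP-hard [5]. For a fixed order, Adjiashvili et al. [1] minimize stops in polynomial time in a more general model. NP-hardness for a fixed order is known when tools have different sizes [6] or are arranged in modules [15]. We know of no earlier hardness result, approximation scheme or sharp trade-off for the two criteria together in the basic model, with a fixed order and unit-size tools.

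Section 2 fixes the notation. Section 3 characterizes the possible timings of switches and gives the $O(Cn)$ algorithm. Section 4 states the hardness result and the approximation scheme, and Section 5 lists open questions. The proofs are in the Appendix.

## 2 Problem formulation

Job $i\in\{1,\dots,n\}$ needs the tool set $T_i$, where $|T_i|\le C<m=|T_1\cup\dots\cup T_n|$. A *plan* is a sequence $M=(M_1,\dots,M_n)$ of magazine states with $T_i\subseteq M_i$ and $|M_i|=C$. As in [4], the initial loading is free.

*Transition* $i$ leads from job $i$ to job $i+1$. The *switch vector* of $M$ has the entries $|M_{i+1}\setminus M_i|$ for $1\le i<n$. A transition with a positive entry is a *stop*.

For a nonnegative vector $x$ indexed by transitions, let $x(W)=\sum_{i\in W}x_i$ be the *load* of a set $W$. Let $|x|$ be the sum of all entries and $\|x\|_0$ the number of nonzero entries. A plan with switch vector $x$ makes $|x|$ switches and $\|x\|_0$ stops. The minima of these two quantities over all plans are $s^*$ and $q^*$. For $q\ge q^*$, let $s(q)$ be the minimum number of switches among plans with at most $q$ stops. Then $1\le q^*\le s^*\le s(q)$.

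A *window* is a nonempty interval of transitions. We write $\langle a,b\rangle=\{a,\dots,b-1\}$ for the window that spans jobs $a,\dots,b$. Its *demand* is
$$r\langle a,b\rangle=\max\{0,\ |T_a\cup\dots\cup T_b|-C\}.$$
We put $r(\varnothing)=0$. Demands are monotone under inclusion. A vector $x$ *satisfies* a window $W$ if $x(W)\ge r(W)$. A nonnegative integer vector is *feasible* if it satisfies all windows.

## 3 MergeStops policy

Demands are familiar lower bounds on the number of switches. Theorem 1 says that they are the only restrictions on when the switches can be made.

**Theorem 1.** *Let $x$ be a nonnegative integer vector. There is a plan with $|M_{i+1}\setminus M_i|\le x_i$ for all $i$ if and only if $x$ is feasible. If so, such a plan can be found in polynomial time.*

The proof uses the aggressive prefetching rule of Cao et al. [3], with a budget for each transition. The idea of first fixing only the numbers of loadings, and choosing the items afterwards, appears in the work of Dürr and Hurand on prefetching [7].

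Greedy grouping can now be described as follows. Put $p_0=0$. As long as possible, let $p_j$ be the first transition such that $\{p_{j-1}+1,\dots,p_j\}$ has positive demand. We call $p_1,p_2,\dots$ the *anchors*. One scan of the jobs finds them in $O(Cn)$ time. By monotonicity,
$$\text{every window with positive demand contains an anchor.}\tag{1}$$
So the vector with $m$ at every anchor is feasible. The windows that define the anchors are disjoint, and each needs a stop. Hence there are exactly $q^*$ anchors.

Our algorithm starts from a plan with the fewest switches and collects its switches into a few stops between consecutive anchors.

**Algorithm 1: Thin$(x,I,k)$**, for a nonnegative integer vector $x$ on $I=\{u,\dots,v\}$.

1. Put $g:=\lfloor x(I)/k\rfloor$ and $y:=0$. Number the $x(I)$ units of $x$ from left to right.
2. Add $g$ to $y_u$.
3. For each unit whose number is divisible by $g+1$, add $g+1$ to $y$ at the position of that unit.
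4. Add $x(I)\bmod(g+1)$ to $y_v$ and return $y$.

**Algorithm 2: MergeStops$(k)$.**

1. Compute the anchors, and the switch vector $x$ of the plan given by GPCA and ToFullMag.
2. Let $y$ agree with $x$ at the anchors and vanish elsewhere. Add to $y_{p_1}$ the load of $x$ before $p_1$, and to $y_{p_{q^*}}$ its load after $p_{q^*}$.
3. For $1\le j<q^*$, let $x^j$ be the part of $x$ strictly between $p_j$ and $p_{j+1}$. Add Thin$(x^j,\{p_j,\dots,p_{j+1}\},k)$ to $y$.
4. Merge jobs $i$ and $i+1$ whenever $y_i=0$. Run GPCA and ToFullMag on the merged jobs, and give each original job the state of its merged job.

**Theorem 2.**

1. *For every integer $k\ge1$, MergeStops$(k)$ runs in $O(Cn)$ time and returns a plan with at most $kq^*$ stops and at most $(1+1/k)s^*$ switches.*
2. *For all real $\kappa\ge1$ and $\eta>0$ there is an instance in which every plan with at most $\kappa q^*$ stops makes at least $(1+1/\kappa-\eta)s^*$ switches.*

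**Example 2.** In Example 1 the anchors are transitions 2 and 4, and $x=(0,1,1,1,0)$. One switch lies strictly between the anchors. For $k=1$ we get $g=1$ and $y=(0,2,0,2,0)$, which gives the second plan of the table. For $k=2$ we get $g=0$ and $y=x$, which gives the first.

For any $\alpha,\beta\ge0$, the better of MergeStops$(1)$ and MergeStops$(2)$ is within a factor $5/3$ of the minimum downtime, because
$$\tfrac13(2\alpha s^*+\beta q^*)+\tfrac23\left(\tfrac32\alpha s^*+2\beta q^*\right)=\tfrac53(\alpha s^*+\beta q^*).$$

## 4 Minimizing the downtime

**Theorem 3.** *When $C$ is part of the input, it is NP-complete to decide whether a TLP instance has a plan with $s^*$ switches and $q^*$ stops. Consequently it is NP-hard to minimize:*

- *the downtime, for any fixed $\alpha,\beta>0$;*
- *the number of stops among plans with $s^*$ switches;*
- *the number of switches among plans with $q^*$ stops.*

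GPCA and ToFullMag leave many choices free. Unless P = NP, no polynomial-time refinement of them, or of KTNS, always returns a switch-optimal plan with the fewest possible stops. The assumption on $C$ is needed: for constant $C$, dynamic programming over the $\binom mC$ magazine states takes polynomial time.

**Theorem 4.** *Let $0<\varepsilon\le1/2$ and $f(\varepsilon)=2^{O(\varepsilon^{-5}\log(1/\varepsilon))}$. The following plans can be found deterministically. The degree of each polynomial factor is independent of $\varepsilon$ and $C$.*

1. *Given an integer $q\ge q^*$: a plan with at most $q+\varepsilon q^*$ stops and at most $(1+\varepsilon)s(q)$ switches, in time $f(\varepsilon)(nm)^{O(1)}$.*
2. *Given an integer $q\ge(1+\varepsilon)q^*$: a plan with at most $q$ stops and at most $(1+\varepsilon)s(q)$ switches, in time $f(\varepsilon^2)(nm)^{O(1)}$.*
3. *Given rational $\alpha,\beta\ge0$: a plan whose downtime is at most $1+\varepsilon$ times the minimum, in time $f(\varepsilon)$ times a polynomial in the input length.*

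For $\alpha=\beta=1$ the downtime is an integer below $(C+1)n$. By Theorem 3, the factor $f(\varepsilon)$ in Statement 3 therefore cannot be made polynomial in $1/\varepsilon$ unless P = NP.

The difficulty in Theorem 4 is that windows of every length matter, so the sequence cannot simply be cut into independent pieces. We coordinate the pieces by a linear program and round it with Lemma 4. The weighted average of two feasible vectors satisfies all windows, but it has the stops of both. Lemma 4 finds a feasible vector close to that average whose number of stops exceeds the *average* number by only a constant, depending on the accuracy.

## 5 Conclusions

For a fixed job order, allowing $k$ times the minimum number of stops costs a factor $1+1/k$ in switches in the worst case, for each integer $k\ge1$. Two runs of GPCA and ToFullMag achieve this bound. The best compromise for a given instance is NP-hard to find, but it can be approximated arbitrarily well. The approximation scheme is a complexity result, and its dependence on $\varepsilon$ is too large for practical use.

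Two questions remain open. Does $s(q^*)$ have an approximation scheme that uses no additional stop? Can the minimum downtime be found in time $g(C)(nm)^{O(1)}$ for some function $g$?

## References

1. Adjiashvili, D., Bosio, S., Zemmer, K.: Minimizing the number of switch instances on a flexible machine in polynomial time. Oper. Res. Lett. 43 (2015)
2. Belady, L.A.: A study of replacement algorithms for a virtual-storage computer. IBM Syst. J. 5 (1966)
3. Cao, P., Felten, E.W., Karlin, A.R., Li, K.: A study of integrated prefetching and caching strategies. In: SIGMETRICS (1995)
4. Cherniavskii, M., Goldengorin, B.: An almost linear time complexity algorithm for the Tool Loading Problem. arXiv:2207.02004 (2022)
5. Crama, Y., Kolen, A.W.J., Oerlemans, A.G., Spieksma, F.C.R.: Minimizing the number of tool switches on a flexible machine. Int. J. Flex. Manuf. Syst. 6 (1994)
6. Crama, Y., Moonen, L.S., Spieksma, F.C.R., Talloen, E.: The tool switching problem revisited. Eur. J. Oper. Res. 182, 952–957 (2007)
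7. Dürr, C., Hurand, M.: Finding total unimodularity in optimization problems solved by linear programs. arXiv:cs/0602016 (2006)
8. Furrer, M., Mütze, T.: An algorithmic framework for tool switching problems with multiple objectives. Eur. J. Oper. Res. 259 (2017)
9. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
10. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
11. Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM 32 (1985)
12. Karmarkar, N., Karp, R.M.: An efficient approximation scheme for the one-dimensional bin-packing problem. In: FOCS (1982)
13. Murota, K.: Discrete Convex Analysis. SIAM (2003)
14. Qiu, Y., et al.: A computational study of the tool replacement problem. INFORMS J. Comput. (2026), doi:10.1287/ijoc.2023.0474
15. Raduly-Baka, C., Nevalainen, O.S.: The modular tool switching problem. Eur. J. Oper. Res. 242, 100–106 (2015)
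16. Salonen, K., Raduly-Baka, C., Nevalainen, O.S.: A note on the tool switching problem of a flexible machine. Comput. Ind. Eng. 50 (2006)
17. Tang, C.S., Denardo, E.V.: Models arising from a flexible manufacturing machine, part I: Minimization of the number of tool switches. Oper. Res. 36 (1988)
18. Tang, C.S., Denardo, E.V.: Models arising from a flexible manufacturing machine, part II: Minimization of the number of switching instants. Oper. Res. 36 (1988)

## A Appendix

Symbols introduced in a subsection are local to it.

### A.1 Proof of Theorem 1

Every tool of $T_a\cup\dots\cup T_b$ lies in $M_a$ or is loaded during $\langle a,b\rangle$. This proves necessity.

Let $x$ be feasible. At job $i$, rank the tools by their first use at a job $j\ge i$, with earlier use ranked better. Tools that are never used again come last, and ties are broken by tool number. Let $M_1$ consist of the $C$ best tools at job 1. To obtain $M_i$ from $M_{i-1}$, use the ranking at job $i$ and repeat the following $x_{i-1}$ times: if the best absent tool outranks the worst present tool, exchange them.

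Suppose that $T_b\not\subseteq M_b$ for some $b$, and take the first such $b$. For $i\le b$ put $U_i=T_i\cup\dots\cup T_b$. At job $i$ the tools of $U_i$ outrank all others. So an exchange made for job $i$ preserves each of the properties "the magazine contains $U_i$" and "the magazine is contained in $U_i$".

Call $i$ *nested* if $U_i\subseteq M_i$ or $M_i\subseteq U_i$. Job 1 is nested. Let $a\le b$ be the last nested job. If $U_a\subseteq M_a$, then $a<b$ and $U_{a+1}\subseteq M_a$, so $a+1$ is nested too, a contradiction. Hence $M_a\subseteq U_a$ and $|U_a\setminus M_a|=|U_a|-C$.

Let $a<i\le b$. Since $i$ is not nested, neither property holds at any time during the construction of $M_i$. So all $x_{i-1}$ exchanges take place, and each replaces a tool outside $U_i$ by a tool of $U_i$. Also $U_i\setminus M_{i-1}=U_{i-1}\setminus M_{i-1}$, because $T_{i-1}\subseteq M_{i-1}$. Thus $|U_i\setminus M_i|=|U_{i-1}\setminus M_{i-1}|-x_{i-1}$, and
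$$|T_b\setminus M_b|=|U_a|-C-(x_a+\dots+x_{b-1})\le0 .$$
The inequality follows from feasibility if $a<b$, and from $|T_b|\le C$ if $a=b$. It contradicts the choice of $b$. $\square$

### A.2 Proof of Theorem 2

**Lemma 1.** *The vector $y=\mathrm{Thin}(x,I,k)$ has at most $k-1$ nonzero entries other than the ends of $I$. It satisfies $y(I)\le(1+1/k)x(I)$, and $y(W)\ge x(W)$ for every prefix or suffix $W$ of $I$, including $I$ itself.*

*Proof.* Since $g+1>x(I)/k$, Step 3 selects at most $k-1$ units. By construction $y(I)=x(I)+g$. A nonempty proper prefix with load $P$ in $x$ has load $g+(g+1)\lfloor P/(g+1)\rfloor$ in $y$. This number lies between $P$ and $P+g$. The lower bound proves the claim for the prefix, and the upper bound proves it for the complementary suffix. $\square$

*Proof of Statement 1.* We use the fact that GPCA followed by ToFullMag returns a plan with the minimum number of switches in $O(Cn)$ time [4, 14]. So $x$ is feasible and $|x|=s^*$.

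Let $W$ have positive demand. By (1), it meets each interval $\{p_j,\dots,p_{j+1}\}$ in a prefix, in a suffix or not at all. If $W$ contains a transition before $p_1$, it contains $p_1$, and likewise at the other end. Lemma 1 gives $y(W)\ge x(W)$, so $y$ is feasible. It also gives
$$|y|\le(1+1/k)s^*,\qquad \|y\|_0\le q^*+(k-1)(q^*-1)\le kq^* .$$

By Theorem 1, some plan makes at most $|y|$ switches and stops only where $y$ is positive. Hence every merged job fits in the magazine, and the optimal plan found in Step 4 has at most $|y|$ switches and $\|y\|_0$ stops. Each step takes $O(Cn)$ time. $\square$

*Proof of Statement 2.* Take an integer $h>\kappa$ and disjoint sets $A_0,\dots,A_h$ of $h$ tools each. Let $n=h^2+1$ and $C=h(h+1)+1$. Job $i$ needs $A_{i\bmod(h+1)}$ and one tool used by no other job.

A window of $\ell$ transitions spans jobs that need $h\min\{\ell+1,h+1\}+\ell+1$ tools. Its demand is therefore $0$ if $\ell<h$ and $\ell$ if $\ell\ge h$. The all-ones vector is feasible, so $s^*=h^2$. The anchors are the multiples of $h$, so $q^*=h$.

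Consider a plan with switch vector $x$, with $q\le\kappa h$ stops and $h^2+E$ switches. Give job $i$ the height $Y_i=\sum_{j<i}(x_j-1)$. Then $Y_1=0$, $Y_n=E$, and feasibility says that
$$Y_b\ge Y_a\quad\text{whenever } b-a\ge h.\tag{2}$$
The height falls by at most 1 per transition. Together with (2), this shows that all heights lie in $[-h,E+h]$.

The stops cut the jobs into $q+1$ groups. Let $g_l$ be the number of transitions inside group $l$, so that $\sum_l g_l=h^2-q$. Each of these transitions lowers the height by 1. Say that a group *crosses* the integer $t$ if one of its transitions goes from height $t+1$ to height $t$. Group $l$ crosses exactly $g_l$ integers.

Fix an integer $t$ that is crossed. Let $a$ be the first job of the first group crossing $t$, and $b$ the last job of the last such group. Then $Y_a>t\ge Y_b$, so $b-a<h$ by (2). Hence the numbers $g_l$ of the groups crossing $t$ sum to at most $h$. Summing over $t$ and applying the Cauchy–Schwarz inequality gives
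$$h(E+2h)\ge\sum_l g_l^2\ge\frac{(h^2-q)^2}{q+1}\ge\frac{h^2(h-\kappa)^2}{\kappa h+1}.$$
Thus
$$\frac{E}{s^*}\ge\frac{(h-\kappa)^2}{h(\kappa h+1)}-\frac2h ,$$
and the right side tends to $1/\kappa$ as $h\to\infty$. $\square$

### A.3 Proof of Theorem 3

The problem is in NP because $s^*$ and $q^*$ can be computed in polynomial time. We reduce from Vertex Cover [9]. We are given a graph with vertex set $V=\{1,\dots,\nu\}$ and edges $e_1,\dots,e_\mu$, where $\mu\ge1$, and an integer $1\le\tau<\nu$. The question is whether it has a vertex cover of size $\tau$.

Put $K=2\mu+1$. For $1\le c<K$ define vertex weights $w_c$ and a target $D_c$:

- for $c=2j-1$, let $w_c(v)=3$ if $v\in e_j$ and $w_c(v)=2$ otherwise, and let $D_c=2\tau+1$;
- for $c=2j$, let $w_c(v)=1$ and $D_c=\nu-\tau$.

Put $D_c=0$ for $c=0$ and for $c\ge K$. Call a sequence $S_1,\dots,S_{K-1}\subseteq V$ *heavy* if $w_c(S_c)\ge D_c$ for all $c$. Call it *alternating* if consecutive sets are disjoint.

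**Lemma 2.** *A heavy alternating sequence exists if and only if the graph has a vertex cover of size $\tau$.*

*Proof.* Given such a cover, use it for odd $c$ and its complement for even $c$.

Conversely, take a heavy alternating sequence. For odd $c$ we have $2|S_c|+2\ge2\tau+1$, so $|S_c|\ge\tau$. For even $c$ we have $|S_c|\ge\nu-\tau$. Consecutive sets are therefore complementary, and all sets with odd index equal one set of size $\tau$. This set reaches the target $D_{2j-1}$ only if it meets $e_j$. $\square$

**The instance.** Put
$$H=3\nu,\qquad \sigma=6KH,\qquad R=K\sigma,\qquad L=K+\nu+2,\qquad N=LK .$$
Note that $D_c\le H$ and $w_c(V)\le H$. Number the jobs $0,\dots,2N$. Each tool is specified by an interval of jobs, its *idle interval*. The tool is needed by exactly the jobs outside that interval. There are two kinds of idle intervals.

*Frames.* For $1-K\le i\le N$, frame $i$ is $[2i-1,\,2i+2K-1]\cap[0,2N]$. The number of tools with this idle interval is
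$$\begin{cases}\sigma+D_{i+K}-D_{i+K-1}&\text{if } i\le0,\\ \sigma+3H&\text{if }1\le i\le N-K,\\ \sigma&\text{if } i>N-K.\end{cases}$$

*Gates.* For $v\in V$ and $1\le c<K$, put $i(v,c)=c(K+1)+vK$. The gate $G_{v,c}=[2i(v,c),\,2i(v,c)+2K]$ is the idle interval of $w_c(v)$ tools. Its *flanks* are the transition entering its first job and the transition leaving its last job.

The numbers $i(v,c)$ are distinct, $i(v,c)\equiv c\pmod K$, and $0<i(v,c)<N-2K$. In particular, no gate contains job $0$ or job $2N$. Two gates are separated by exactly one job if and only if their numbers $i(\cdot,\cdot)$ differ by $K+1$. Reducing modulo $K$ shows that this happens precisely for the pairs $G_{v,c},G_{v,c+1}$.

Let $m$ be the number of tools and put $C=m-R$. The instance has polynomial size, and every tool is needed by some job. The demand of a window is the positive part of $R$ minus the number of tools idle at all its jobs.

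Let $0\le a\le b\le N$ with $b-a<K$. The frames containing jobs $2a$ and $2b$ are those with $b-K+1\le i\le a$. They also contain the odd jobs adjacent to $2a$ and $2b$. Their total number of tools is
$$\Phi(a,b)=R-(b-a)\sigma-D_b+3H\,\iota(a,b),\tag{3}$$
where $\iota(a,b)$ counts the integers in $[b-K+1,a]\cap[1,N-K]$. We have $\iota(a,b)=0$ if $a=0$ or $b=N$, and $1\le\iota(a,b)\le K$ otherwise.

In particular $\Phi(a,a)\ge R$. So each even job fits in the magazine together with its odd neighbours. The instance is therefore valid, and $q^*\le N$. We record three further facts.

- **(i)** Every window $\langle2a,2a+2\rangle$ has positive demand. Indeed, at most $R-\sigma+3HK+HK<R$ tools are idle throughout it.
- **(ii)** The window $\langle2a,2a+2K\rangle$ has demand $R-w_c(v)$ if $a=i(v,c)$, and demand $R$ if $a$ is not of this form. Every window properly containing it has demand $R$. This holds because a frame contains at most $K$ even jobs and a gate spans exactly $2K$ transitions.
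- **(iii)** For $0<c<K$, formula (3) gives $r\langle0,2c\rangle=c\sigma+D_c$ and $r\langle2N-2c,2N\rangle=c\sigma$.

Fact (i) gives $q^*=N$. Fact (ii), applied to $a=0,K,\dots,N-K$, gives $s^*\ge LR=N\sigma$.

Given a heavy sequence, define $z_0,\dots,z_N$ as follows. Put $z_c=D_c$ for $0\le c<K$. Put $z_{a+K}=z_a-w_c(v)$ if $a=i(v,c)$ with $v\in S_c$, and $z_{a+K}=z_a$ otherwise. Then $z_0=z_N=0$ and $|z_a|\le H$. Heaviness gives $z_a\le0$ for $a>N-K$.

**Lemma 3.** *Fix a heavy sequence. Let $x$ be a nonnegative integer vector such that*

- *$x\langle2a-2,2a\rangle=\sigma+z_a-z_{a-1}$ for $1\le a\le N$, and*
- *$x$ is at least 3 on both flanks of $G_{v,c}$ whenever $v\in S_c$.*

*Then $x$ is feasible and $|x|=N\sigma$.*

*Proof.* The sum $|x|$ telescopes to $N\sigma$. Let $W$ be a window, and let $2a$ and $2b$ be the first and last even jobs it spans. Then $x(W)\ge(b-a)\sigma+z_b-z_a$.

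If $b-a>K$, this is at least $R+\sigma-2H\ge R\ge r(W)$.

If $b-a=K$, the bound equals $R$ unless $a=i(v,c)$ with $v\in S_c$, in which case it equals $R-w_c(v)$. In that case either $W$ spans exactly the gate and has this demand, or $W$ also contains a flank, which adds at least $3\ge w_c(v)$.

If $b-a<K$, then (3) gives $r(W)\le\max\{0,\,(b-a)\sigma+D_b-3H\iota(a,b)\}$. It suffices to show that $z_b-z_a\ge D_b-3H\iota(a,b)$.

- For $a=0$, both sides equal $D_b$.
- For $b=N$, the left side is $-z_a\ge0$ and the right side is $0$.
- Otherwise the left side is at least $-2H$ and the right side is at most $-2H$. $\square$

*Proof of Theorem 3.* The sequence with all $S_c=V$ is heavy. Each prescribed load $\sigma+z_a-z_{a-1}$ is at least 6, so we can put at least 3 on every transition. Lemma 3 and Theorem 1 give $s^*=N\sigma$, whatever the graph is.

Suppose that a heavy alternating sequence exists. Of the two transitions at an odd job, at most one is a flank of a gate $G_{v,c}$ with $v\in S_c$. Put the whole prescribed load on that transition, or on either transition if neither is such a flank. Lemma 3 and Theorem 1 give a plan with $N\sigma$ switches and $N$ stops.

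Conversely, let $x$ be the switch vector of such a plan. By (i), exactly one of the two transitions at each odd job is a stop. Let $S_c$ consist of those $v$ for which both flanks of $G_{v,c}$ are stops. Since $G_{v,c}$ and $G_{v,c+1}$ are separated by one odd job, the sequence is alternating.

If $v\notin S_c$, the window spanning $G_{v,c}$ can be extended by a flank without changing its load. That load is then at least $R$, by (ii). Now fix $c$ and cut the sequence at the jobs $2c,\,2c+2K,\dots,2c+2(L-1)K$. Adding the bounds (ii) and (iii) over the resulting windows gives
$$N\sigma\ge(c\sigma+D_c)+\big((L-1)R-w_c(S_c)\big)+(K-c)\sigma=N\sigma+D_c-w_c(S_c).$$
So the sequence is heavy, and Lemma 2 completes the reduction.

Finally, if some plan attains both minima, then so does every optimal solution of each of the three listed problems. Hence all three are NP-hard. $\square$

### A.4 Proof of Theorem 4

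We may assume that $1/\varepsilon$ is an integer, $1/\varepsilon\ge3$, and $q\le2n$. It suffices to prove the guarantees with $O(\varepsilon)$ in place of $\varepsilon$, and then rescale.

Window inequalities are difference constraints on prefix sums. Lemma 4 combines a closure property of such systems, related to $L$-convexity [13], with a shifting argument in the style of [11].

**Lemma 4.** *Let $x,x'$ be nonnegative integer vectors on an interval $B$ of transitions. Let $0<\lambda<1$ and $\delta>0$ be rational, and put $z=(1-\lambda)x+\lambda x'$. In polynomial time one can find a nonnegative integer vector $y$ on $B$ such that*

1. *$y(W)\ge\min\{x(W),x'(W)\}$ for every window $W\subseteq B$;*
2. *$|y(W)-z(W)|\le\delta|z|+1$ for every window $W\subseteq B$;*
3. *$\|y\|_0\le(1-\lambda)\|x\|_0+\lambda\|x'\|_0+2/\delta$.*

*Proof.* The case $z=0$ is trivial. Otherwise let $P=\delta|z|/(\lambda(1-\lambda))$. For $\theta\in[0,P)$ define
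$$A=\theta+[0,\lambda P)+P\mathbb Z,\qquad \psi(u)=\int_0^u\mathbf 1_A,\qquad D_i=\sum_{j\in B,\ j\le i}(x'_j-x_j),$$
and put
$$y_i=x_i+\lfloor\psi(D_i)\rfloor-\lfloor\psi(D_{i-1})\rfloor .$$
For $W=\{a+1,\dots,b\}$ we have
$$y(W)=x(W)+\lfloor\psi(D_b)\rfloor-\lfloor\psi(D_a)\rfloor,\qquad D_b-D_a=x'(W)-x(W).$$
Between consecutive integers, $\lfloor\psi\rfloor$ increases by 0 or 1. So $y(W)$ lies between $x(W)$ and $x'(W)$. This proves Property 1 and nonnegativity.

The function $\psi(u)-\lambda u$ is periodic, and its maximum and minimum differ by $\lambda(1-\lambda)P=\delta|z|$. This proves Property 2.

Now choose $\theta$ uniformly at random. Call $i$ *mixed* if a boundary point of $A$ lies strictly between $D_{i-1}$ and $D_i$. The probability of this is at most
$$\frac{2|x'_i-x_i|}{P}\le\frac{2z_i}{\delta|z|}.$$
So the expected number of mixed indices is at most $2/\delta$.

Let $\hat y_i=x'_i$ if $(D_{i-1}+D_i)/2\in A$, which has probability $\lambda$, and let $\hat y_i=x_i$ otherwise. If $i$ is not mixed, then $y_i=\hat y_i$. Hence $\|y\|_0$ is at most $\|\hat y\|_0$ plus the number of mixed indices. The expectation of this sum is at most the bound in Property 3. As a function of $\theta$, the sum is piecewise constant with $O(|B|)$ explicit breakpoints. So it can be minimized in polynomial time. $\square$

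Put $L=\varepsilon^{-4}$. Cut the transitions into *blocks* immediately after the anchors $p_{jL}$, for $1\le j<\lfloor q^*/L\rfloor$. Each block has fewer than $2L$ anchors. If $q^*<2L$ there is one block, and otherwise there are at most $\varepsilon^4q^*$ blocks.

For a block $B$, let $\mathcal F_B$ be the set of vectors in $\{0,\dots,m\}^B$ that satisfy all windows inside $B$. We extend such vectors by zero outside $B$.

**Lemma 5.** *Let a block $B$ be split into at most $3/\varepsilon$ intervals, called zones. Let $\gamma\in[0,1]^B$ vary by at most $2\varepsilon$ on each zone. In time $f(\varepsilon)(nm)^{O(1)}$ one can list vectors of $\mathcal F_B$ so that, for every $z\in\mathcal F_B$, some listed $z'$ satisfies*
$$\|z'\|_0\le\|z\|_0,\qquad \gamma\cdot z'\le\gamma\cdot z+4\varepsilon|z| .$$

*Proof.* Cut $B$ after every anchor and after every zone. This gives at most $2L+3/\varepsilon$ segments. Take $z\in\mathcal F_B$, and apply Thin with $k=1/\varepsilon$ on each segment where $z$ has more than $k+1$ nonzero entries. By (1), a window with positive demand meets a segment in a prefix, in a suffix or not at all. By Lemma 1, all windows inside $B$ remain satisfied. The number of nonzero entries has not increased, and it is now at most
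$$Q=(2L+3/\varepsilon)(k+1)=O(\varepsilon^{-5}).$$

Round each entry up to a multiple of $g=\lfloor\varepsilon|z|/Q\rfloor+1\le nm$, and call the result $\hat z$. No zone has lost load, and the total load has increased by at most $2\varepsilon|z|$. In particular $|\hat z|\le2|z|<2Qg/\varepsilon$.

The *pattern* of a vector lists, from left to right, the value and the zone of each nonzero entry. The pattern of $\hat z$ belongs to an explicit family of at most $nm(6Q/\varepsilon^2+1)^Q$ patterns, which is within the time bound. Every $z'$ with this pattern has the same zone loads as $\hat z$. Therefore
$$\gamma\cdot z'\le\sum_{\text{zones }Z}\big(\max_Z\gamma\big)\,z(Z)+2\varepsilon|z|\le\gamma\cdot z+4\varepsilon|z| .$$
It remains to find, for each pattern, one vector with that pattern satisfying the windows inside $B$, if there is one. We then cap its entries at $m$, which keeps those windows satisfied, and list it.

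Let the values in the pattern be $a_1,\dots,a_l$. We seek positions $t_1<\dots<t_l$ in the prescribed zones. Fix $t_0=\min B-1$ and $t_{l+1}=\max B+1$. By monotonicity of demands, all windows inside $B$ are satisfied if and only if
$$r(\{t_i+1,\dots,t_j-1\})\le a_{i+1}+\dots+a_{j-1}\qquad(0\le i<j\le l+1).\tag{4}$$

Start with each of $t_1,\dots,t_l$ at the right end of its zone, and repeat the following. If $t_i\ge t_{i+1}$ for some $i$, decrease $t_i$ by one. Otherwise, if (4) fails for some $i<j$, decrease $t_j$ by one. Give up if a position leaves its zone or $t_{l+1}$ would have to move.

If a solution $t^*$ exists, both rules preserve $t\ge t^*$. In the first case, $t_i\ge t_{i+1}\ge t^*_{i+1}>t^*_i$. In the second, $t_j=t_j^*$ would place the violated window inside the corresponding window of $t^*$, which is impossible. So the procedure ends within $nQ$ steps and finds a solution whenever one exists. $\square$

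If there is only one block, apply Lemma 5 with one zone and $\gamma\equiv1$. The list contains a feasible vector with at most $q$ nonzero entries and load at most $(1+4\varepsilon)s(q)$. This proves Statements 1 and 2 when $q^*<2L$. From now on let $q^*\ge2L$.

Call a window *crossing* if it is not contained in a block. It meets each block in a prefix, in a suffix or not at all. Consider the following linear program with nonnegative variables $\lambda_{B,z}$, for $z\in\mathcal F_B$, and $w_i$, for transitions $i$. Write $\bar x=\sum_{B,z}\lambda_{B,z}z+w$.
$$\begin{aligned}\text{minimize }\ &|\bar x|\\ \text{subject to }\ &\textstyle\sum_{z}\lambda_{B,z}=1&&\text{for every block }B,\\ &\textstyle\sum_{B,z}\lambda_{B,z}\|z\|_0\le q,\\ &\bar x(W)\ge r(W)&&\text{for every crossing window }W.\end{aligned}\tag{5}$$

**Lemma 6.** *A solution of (5) with $|\bar x|\le(1+5\varepsilon)s(q)$ can be found in time $f(\varepsilon)(nm)^{O(1)}$.*

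*Proof.* We separate the dual approximately, as Karmarkar and Karp [12] do for bin packing. The dual has variables $\xi_W\ge0$, $\rho\ge0$ and $u_B\in\mathbb R$. Put $\gamma_i=1-\sum_{W\ni i}\xi_W$. The dual maximizes
$$\sum_W\xi_Wr(W)+\sum_Bu_B-\rho q$$
subject to $\gamma\ge0$ and
$$u_B\le\gamma\cdot z+\rho\|z\|_0\qquad\text{for all }B\text{ and }z\in\mathcal F_B.\tag{6}$$
For a positive integer $s$, let $\mathcal D_s$ be the set of dual solutions with objective at least $(1+5\varepsilon)s$.

To test a point, first check all constraints of $\mathcal D_s$ other than (6). There are polynomially many. Suppose that they hold. On a block, $1-\gamma$ is then the sum of a nonincreasing and a nondecreasing function, both with values in $[0,1]$. Cutting wherever either function passes a multiple of $\varepsilon$ gives at most $2/\varepsilon+1$ zones as in Lemma 5. Check (6) for the listed vectors. Return a violated inequality if one is found, and otherwise *accept* the point.

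Let $x^*$ be the switch vector of a plan attaining $s(q)$. Its restriction $x^*_B$ to a block lies in $\mathcal F_B$. At an accepted point, Lemma 5 and the feasibility of $x^*$ give
$$u_B\le\gamma\cdot x_B^*+4\varepsilon|x_B^*|+\rho\|x^*_B\|_0,\qquad \sum_W\xi_Wr(W)\le|x^*|-\gamma\cdot x^* .$$
So the objective is at most $(1+4\varepsilon)s(q)$. In particular, no point is accepted for $s=s(q)$.

We use the following form of the ellipsoid method [10, Section 6.4]. Given a separation oracle for a rational polyhedron, it finds a point of the polyhedron or correctly declares it empty. Its running time and number of oracle calls are polynomial in the dimension and in a bound on the encoding length of each defining inequality.

Run it with our test for $s=1,2,\dots$, abandoning a run when a point is accepted. Every point of $\mathcal D_s$ would be accepted, so some run with $s\le s(q)$ ends by declaring emptiness. That run is also valid for the polyhedron in which (6) is imposed only for the polynomially many vectors returned. This larger polyhedron is therefore empty too.

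Restrict (5) to those vectors and, for each block, the vector with $m$ at every anchor. The latter vectors make the restricted program feasible. By duality its optimum is below $(1+5\varepsilon)s$, and we solve it explicitly. $\square$

**Lemma 7.** *Take the solution from Lemma 6 and a block $B$. Put $Z=\bar x(B)$ and $q_B=\sum_z\lambda_{B,z}\|z\|_0$. In time polynomial in $n$, $m$ and $1/\varepsilon$ one can find a nonnegative integer vector $y$ on $B$ such that*

1. *$y$ satisfies all windows inside $B$;*
2. *$y(W)\ge\bar x(W)$ for every prefix or suffix $W$ of $B$;*
3. *$|y|\le(1+5\varepsilon)Z+O(\varepsilon^{-1})$ and $\|y\|_0\le q_B+O(\varepsilon^{-3})$.*

*Proof.* If $Z=0$, then $0\in\mathcal F_B$ and we take $y=0$. Let $Z>0$. For $l=1,\dots,1/\varepsilon$, mark the shortest prefix of $B$ with load at least $l\varepsilon Z$, and the prefix that is one transition shorter. Also mark $B$ and the empty prefix. Every prefix lies between two marked prefixes whose loads differ by at most $\varepsilon Z$.

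Keep fixed the loads of the marked prefixes, the sum $\sum_z\lambda_{B,z}=1$ and the value $q_B$. These are at most $k=2/\varepsilon+3$ nontrivial linear equations in the variables of $B$. Pass to a basic nonnegative solution, which has at most $k$ nonzero variables. It gives a vector
$$\tilde x=\sum_{j=1}^{l}\lambda_jz^j+\tilde w,\qquad \lambda_j>0,\quad l\le k,\quad \|\tilde w\|_0\le k .$$
We have $|\tilde x|=Z$, and $\tilde x$ differs from $\bar x$ by at most $\varepsilon Z$ on every prefix and suffix of $B$.

Put $\Lambda_j=\lambda_1+\dots+\lambda_j$ and $\delta=\varepsilon/(2k)$. Let $y^1=z^1$. Obtain $y^j$ from $y^{j-1}$ and $z^j$ by Lemma 4, with weight $\lambda_j/\Lambda_j$ on $z^j$. By Property 1 of that lemma, every $y^j$ satisfies the windows inside $B$. Property 3 gives
$$\Lambda_j\|y^j\|_0\le\Lambda_{j-1}\|y^{j-1}\|_0+\lambda_j\|z^j\|_0+2/\delta ,$$
so $\|y^l\|_0\le q_B+4k^2/\varepsilon$.

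Let $e_j$ be the maximum of $|\Lambda_jy^j(W)-\sum_{i\le j}\lambda_iz^i(W)|$ over windows $W\subseteq B$. Then $e_1=0$, and Property 2 gives
$$e_j\le e_{j-1}+\delta(Z+e_{j-1})+1 .$$
Since $2k\delta\le1$, induction yields $e_j\le2j(\delta Z+1)$. Hence $e_l\le\varepsilon Z+2k$.

Form $y$ from $y^l+\lceil\tilde w\rceil$ by adding $\lceil2\varepsilon Z\rceil+2k$ at each end of $B$. This covers both errors on every prefix and suffix. Finally,
$$|y|\le(1+5\varepsilon)Z+7k+2,\qquad \|y\|_0\le q_B+4k^2/\varepsilon+k+2 .\qquad\square$$

*Proof of Theorem 4.* Let $x$ be the sum over all blocks of the vectors from Lemma 7. It satisfies the windows inside blocks. On a crossing window, $x(W)\ge\bar x(W)\ge r(W)$. So $x$ is feasible. There are at most $\varepsilon^4q^*$ blocks, and $q^*\le s(q)$. Therefore
$$\|x\|_0\le q+O(\varepsilon)q^*,\qquad |x|\le(1+5\varepsilon)^2s(q)+O(\varepsilon^3)q^*\le(1+O(\varepsilon))s(q).$$
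Theorem 1 turns $x$ into a plan, which proves Statement 1.

For Statement 2, recall that the case $q^*<2\varepsilon^{-4}$ is settled. Otherwise apply Statement 1 with accuracy $\varepsilon^2$, and let $x$ be the resulting switch vector. Let $x'$ be the switch vector of MergeStops$(1)$, so that $\|x'\|_0=q^*$ and $|x'|\le2s(q)$. Apply Lemma 4 on all transitions with $\lambda=2\varepsilon$ and $\delta=\varepsilon$. The result $y$ is feasible. Since $q-q^*\ge\varepsilon q^*$ and $q^*\ge2\varepsilon^{-4}$,
$$\|y\|_0\le q+\varepsilon^2q^*-2\varepsilon(q-q^*)+2/\varepsilon\le q-\varepsilon^2q^*+2/\varepsilon\le q .$$
Also $|y|\le(1+\varepsilon)(1+\varepsilon^2+2\varepsilon)s(q)+1\le(1+O(\varepsilon))s(q)$. Theorem 1 again gives the plan.

For Statement 3, apply Statement 1 to every $q\in\{q^*,\dots,n-1\}$ and keep the plan with the least downtime. When $q$ is the number of stops of an optimal plan, the plan found has at most $1+\varepsilon$ times its number of stops and at most $1+\varepsilon$ times its number of switches. $\square$
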